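# On the Optimal Rate of the PI Consensus Algorithm under the Aggregate Restricted Secant Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast the discrete-time proportional-integral (PI) consensus algorithm can be made by tuning its constant parameters. The network is undirected and connected, and the local costs are smooth and possibly nonconvex. Their average satisfies the restricted secant inequality (RSI) at a unique minimizer, with condition number $\kappa$. We prove that the best worst-case convergence factor, over costs of all dimensions, is $1-\Theta(\kappa^{-5/4})$ on every fixed graph. On rings and paths it is $1-\Theta(\chi^{-1}\kappa^{-5/4})$, where $\chi$ is the condition number of the Laplacian. Centralized gradient descent attains $1-\Omega(1/\kappa)$ on the same class, so the algorithm loses a power of $\kappa$ even with two agents. The loss disappears if the RSI holds for the cumulative cost or if the average cost is strongly convex. The lower bound uses explicit costs in dimension $O(\kappa)$ on which the iterates follow a slowly contracting spiral. The barrier $\kappa^{5/4}$ also holds for the PI algorithm, EXTRA, DIGing, and the Hessian-based local pre-conditioner of Chakrabarti and Baranwal.

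## I. Introduction

We consider $m\ge2$ agents that communicate over an undirected graph with Laplacian $L$. Agent $i$ knows a cost $f_i:\mathbb R^d\to\mathbb R$, and the agents seek

$$x_*\in\arg\min_{x\in\mathbb R^d} f(x),\qquad f=\frac1m\sum_{i=1}^m f_i. \tag{1}$$

Following [1], we call $f$ the *aggregate cost* and $F(\mathbf x)=\sum_i f_i(x_i)$ the *cumulative cost*, where $\mathbf x$ stacks the local estimates $x_i$. We normalize $f$ as an average.

The PI consensus algorithm is due to Wang and Elia [2]. Chakrabarti and Baranwal [1] study its Euler discretization,

$$\mathbf x(k+1)=\mathbf x(k)-hK\big(L\mathbf x(k)-\beta L\mathbf v(k)+\alpha\nabla F(\mathbf x(k))\big), \tag{2}$$

$$\mathbf v(k+1)=\mathbf v(k)-h\beta KL\mathbf x(k). \tag{3}$$

Here $\alpha,\beta,h>0$, the initial state is arbitrary, and $K=\mathrm{Diag}(K_1,\dots,K_m)$ collects constant local pre-conditioners. Their result is that suitable parameters give linear convergence under the RSI, without convexity. It leaves open how good the rate can be.

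The RSI can be imposed in two ways. The formal assumption in [1] concerns $F$. However, the argument there uses it only through Lemma 2 of Yi et al. [4], which needs the RSI just for the aggregate cost $f$. The aggregate version is weaker, and it lets each local cost be an arbitrary smooth function. We treat both versions and find that they lead to different exponents.

Let $L_f$ be the smoothness constant, $\mu$ the RSI constant, and $\kappa=L_f/\mu$. We call $1/(1-\varrho)$ the *time constant* of a convergence factor $\varrho$. Under the aggregate RSI, the guarantees we know for algorithms of this type have time constant of order at least $\kappa^2$. The gain condition used in [4] for the PI algorithm [3] forces a time constant $\Omega(\chi\kappa^2)$, as Lemma 1 below shows. Analyses under the Polyak–Łojasiewicz (PL) inequality [7], [8] also apply. They inherit $\kappa^2$ because the RSI yields the PL inequality only with constant $\mu^2/L_f$.

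Known lower bounds do not show whether this loss is real. The decentralized bounds for strongly convex costs [9] and for PL costs [10] have the same dependence on the cost's condition number as their centralized counterparts. The centralized $\kappa^2$ bound of [11] concerns a larger class, in which smoothness is replaced by an upper error bound. For smooth RSI costs, gradient descent has time constant $O(\kappa)$ (Remark 1).

Our contributions are the following.

- In Section III, we give parameters for which PI consensus with $K=I$ has time constant $O(\chi\kappa^{5/4})$ on every connected graph under the aggregate RSI. Under the cumulative RSI, or if $f$ is strongly convex, we obtain $O(\chi\kappa)$.
- In Section IV, we prove that no constant parameters improve the exponent $5/4$. The parameters may depend on the graph, $L_f$ and $\mu$, and the worst case is over all dimensions. On rings and paths, the factor $\chi$ is also necessary. The lower bound covers a family that contains the PI algorithm [3], EXTRA [5] and DIGing [6].
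- In Section V, we show that the pre-conditioner proposed in [1] does not improve this worst-case order.

The gap between $\kappa$ and $\kappa^{5/4}$ cannot be seen on quadratic costs, since a quadratic $f$ that satisfies the RSI is strongly convex. The main new ingredient is therefore a nonlinear construction, in which the disagreement between agents cancels almost all of the inward pull that the RSI provides. Building a cost around a rotation-invariant trajectory is an idea we take from the heavy-ball cycles of [12]. Placing these algorithms in one family is standard [8], [13], [14].

## II. Assumptions and Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm. For stacked vectors, $\|\mathbf x\|^2=\frac1m\sum_i|x_i|^2$. The symbol $\langle\cdot,\cdot\rangle$ denotes the corresponding inner product in either case. We let $\bar x$ be the mean of the blocks of $\mathbf x$, and $\mathbf x^\perp$ the vector with blocks $x_i-\bar x$. Matrices of size $m\times m$ act blockwise. The vector $\nabla F(\mathbf x)$ stacks the gradients $\nabla f_i(x_i)$, and $\mathbf X_*$ stacks $m$ copies of $x_*$. The extreme nonzero eigenvalues of $L$ are $\underline\lambda$ and $\overline\lambda$, and $\chi=\overline\lambda/\underline\lambda$.

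**Assumption 1.** The graph is undirected and connected.

**Assumption 2.** Each $\nabla f_i$ is $L_f$-Lipschitz.

**Assumption 3 (aggregate RSI).** There is $x_*$ such that $\langle\nabla f(x),x-x_*\rangle\ge\mu|x-x_*|^2$ for all $x$.

Assumption 3 implies that $x_*$ is the unique minimizer and that $\nabla f(x_*)=0$. The stronger *cumulative RSI* is

$$\langle\nabla F(\mathbf x)-\nabla F(\mathbf X_*),\mathbf x-\mathbf X_*\rangle\ge\mu\|\mathbf x-\mathbf X_*\|^2\quad\text{for all }\mathbf x. \tag{4}$$

In the proofs, we rescale the costs and the gradient gain so that $L_f=1$ and $\mu=1/\kappa$.

Our lower bound applies to every recursion

$$\mathbf x(k+1)=\mathbf x(k)-A\mathbf x(k)-\mathbf r(k)-\eta\nabla F(\mathbf x(k)),\qquad \mathbf r(k+1)=\mathbf r(k)+B\mathbf x(k), \tag{5}$$

with $\bar r(0)=0$ and $\eta>0$. Here $A=a(L)$ and $B=b(L)$ are polynomials in $L$ with $a(0)=b(0)=0$. We require $a(\lambda)\ge0$ and $b(\lambda)>0$ at each nonzero eigenvalue $\lambda$. The main instances are as follows.

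| Algorithm | $A$ | $B$ | $\mathbf r(0)$ |
|---|---|---|---|
| PI consensus, $K=I$, $\eta=h\alpha$ | $hL$ | $h^2\beta^2L^2$ | $-h\beta L\mathbf v(0)$ |
| PI algorithm, EXTRA | $c_1L$ | $c_2L$ | $0$ |
| DIGing, mixing matrix $I-c_1L$ | $2c_1L$ | $c_1^2L^2$ | $-c_1L\mathbf x(0)$ |

**Definition 1.** Fix the graph, $L_f$, $\mu$ and the parameters of (5). The *worst-case factor* is

$$\varrho=\sup\ \limsup_{k\to\infty}\|\mathbf x(k)-\mathbf X_*\|^{1/k}.$$

The supremum is over all dimensions, all costs satisfying Assumptions 2–3, and all initial states with $\bar r(0)=0$.

Prescribing $\mathbf r(0)$ as in the table does not change $\varrho$. To see this, add to the $f_i$ linear terms $\langle l_i,x\rangle$ with $\sum_i l_i=0$, and replace $r_i$ by $r_i-\eta l_i$. This changes neither $f$, nor $L_f$, nor the sequence $\mathbf x(k)$.

**Definition 2.** Let $u\in\mathbb R^m$ be an eigenvector of $L$ for a nonzero eigenvalue, scaled so that $\max_i|u_i|=1$. Its *spread* is $\theta=\frac1m\sum_iu_i^2\in[1/m,1]$.

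Quadratic costs give three preliminary restrictions.

**Lemma 1.** *Suppose that Assumption 1 holds, $L_f=1$ and $\varrho<1$. Let $u$ be as in Definition 2, with eigenvalue $\lambda$, and write $a=a(\lambda)$, $b=b(\lambda)$. Then:*

1. *$1-\varrho\le\eta\mu$.*
2. *$a\le4$, $b\le4$ and $1-\varrho\le\sqrt b$.*
3. *If $\kappa\ge8/\theta$, then $\eta\theta\le12\sqrt b+32\mu a$.*

*Proof.* Take $f_i(x)=\mu x^2/2$. Then $\mathbf x(k)=(1-\eta\mu)^k\mathbf 1$, $\mathbf r=0$ solves (5), which proves the first claim.

If $s^2+(a+\eta\mu)s+b=0$, then the real parts of $\mathbf x(k)=(1+s)^ku$ and $\mathbf r(k)=(b/s)\mathbf x(k)$ solve (5). So both roots satisfy $|1+s|\le\varrho$, and hence $1-\varrho\le|s|\le2$. Their sum and product give the second claim.

For the third claim, take $f_i(x)=H_ix^2/2$ with $H_i=\mu+u_i/2$. Consider the symmetric matrix

$$P(s)=sI+A+B/s+\eta\,\mathrm{Diag}(H_i),\qquad s>0.$$

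A null vector $\mathbf x_0\ne0$ of $P(s)$ would give the divergent solution $\mathbf x(k)=(1+s)^k\mathbf x_0$, $\mathbf r(k)=B\mathbf x(k)/s$. Since $P(s)$ is positive definite for large $s$, it is therefore positive definite for all $s>0$. Put $t=8\mu/\theta\le1$ and $s=t\sqrt b$. Using $\sum_iu_i=0$ and $|u_i|\le1$, we get

$$\begin{aligned}0<\langle\mathbf 1-tu,P(s)(\mathbf 1-tu)\rangle&\le2s+t^2\theta(a+b/s)+2\eta\mu-\eta t\theta/2\\&\le t\big(3\sqrt b+8\mu a-\eta\theta/4\big).\qquad\blacksquare\end{aligned}$$

## III. Convergence Rate of the PI Consensus Algorithm

**Theorem 1.** *Suppose that Assumptions 1–3 hold. Run (2)–(3) with $K=I$, $h=1/\overline\lambda$ and $\beta=1/2$ from any initial state. Below, $V_0$ is independent of $k$.*

*(a) If $\alpha=\underline\lambda/(6L_f\kappa^{1/4})$, then*

$$\|\mathbf x(k)-\mathbf X_*\|^2\le V_0\Big(1-\frac1{32\chi\kappa^{5/4}}\Big)^k.$$

*(b) Suppose also that (4) holds or that $f$ is $\mu$-strongly convex. If $\alpha=\underline\lambda/(6L_f)$, then*

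$$\|\mathbf x(k)-\mathbf X_*\|^2\le V_0\Big(1-\frac1{60\chi\kappa}\Big)^k.$$

*Proof.* We may assume that $x_*=0$ and $f(0)=0$. A superscript $+$ denotes the next iterate. Let $M=L/(2\overline\lambda)$ and $\gamma=1/(2\chi)$, so that the nonzero eigenvalues of $M$ lie in $[\gamma,1/2]$. Put $\eta=h\alpha$ and $\delta=\eta^2/\gamma^2$. In both parts, $\eta\le\gamma/3$ and $\delta\le1/9$.

Let $\mathbf g=\nabla F(\mathbf x)$ and $\mathbf q=M(\mathbf x-\mathbf v)+\eta\mathbf g$. Then (2)–(3) take the gradient-tracking form

$$\mathbf x^+=(I-M)\mathbf x-\mathbf q,\qquad\mathbf q^+=(I-M)\mathbf q+\eta(\mathbf g^+-\mathbf g),\qquad\bar q=\eta\bar g.$$

We first bound the disagreement. Write $\xi=\mathbf x^\perp$ and $\psi=\mathbf q^\perp$, and define

$$D=\frac{\|M\xi\|^2+\|\psi\|^2}{\gamma^2},\qquad E=\frac2{\gamma^2}\Big(\langle\xi,M\xi\rangle+\frac2\gamma\|\psi\|^2\Big).$$

These satisfy

$$\|\xi\|^2\le D,\qquad 2\|\xi\|^2/\gamma\le E\le4D/\gamma,\qquad\|\mathbf x^+-\mathbf x\|^2\le\eta^2|\bar g|^2+2\gamma^2D. \tag{6}$$

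We use the inequality $|(1-t)y+z|^2\le(1-t)|y|^2+|z|^2/t$ for $0<t<1$. Applying it to $\xi$ in each eigenspace of $M$, and to $\|\psi\|$ with $t=\gamma$, gives

$$\langle\xi^+,M\xi^+\rangle\le\langle\xi,M\xi\rangle-\|M\xi\|^2+\|\psi\|^2,$$

$$\|\psi^+\|^2\le(1-\gamma)\|\psi\|^2+\eta^2\|\mathbf x^+-\mathbf x\|^2/\gamma.$$

Together with (6), these imply

$$E^+-E\le-(2-8\delta)D+4\delta^2|\bar g|^2\le-D+4\delta^2|\bar g|^2. \tag{7}$$

Next, the mean obeys $\bar x^+=\bar x-\eta\bar g$, and $|\bar g-\nabla f(\bar x)|^2\le\|\xi\|^2\le D$. Smoothness, Assumption 3 and Young's inequality give

$$f(\bar x^+)\le f(\bar x)-\tfrac\eta4|\bar g|^2+\tfrac\eta2D, \tag{8}$$

$$|\bar x^+|^2\le(1-\eta\mu)|\bar x|^2+\eta\kappa D+\eta^2|\bar g|^2. \tag{9}$$

*Part (a).* Here $\eta=\gamma\kappa^{-1/4}/3$, so $\kappa\delta^2=1/81$. Let $V=|\bar x|^2+4f(\bar x)+4\eta\kappa E$. From (7)–(9),

$$V^+-V\le-\eta\mu|\bar x|^2-\eta(3\kappa-2)D-\eta(1-\eta-16\kappa\delta^2)|\bar g|^2\le-\eta\mu|\bar x|^2-\eta\kappa D.$$

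By (6) and $0\le f(\bar x)\le|\bar x|^2/2$, we have $\|\mathbf x\|^2\le V\le3|\bar x|^2+16\eta\kappa D/\gamma$. So $V$ decreases in each step by at least the fraction $\min\{\eta\mu/3,\gamma/16\}\ge\gamma\kappa^{-5/4}/16$. This proves (a).

*Part (b).* Here $\eta=\gamma/3$. Suppose first that (4) holds. Choose $\mathbf v_*$ with $M\mathbf v_*=\eta\nabla F(0)$. Set $\mathbf y=(\mathbf v-\mathbf v_*)^\perp$ and $\mathbf G=\mathbf g-\nabla F(0)$. Then

$$\mathbf x^+-\mathbf x=-2M\mathbf x+M\mathbf y-\eta\mathbf G,\qquad\mathbf y^+=\mathbf y-M\mathbf x.$$

For $U=\|\mathbf x\|^2+\|\mathbf y\|^2$, the cross terms cancel. Using (4), (6) and $2\gamma^2\le3\eta$, we obtain

$$\begin{aligned}U^+-U&=-4\langle\mathbf x,M\mathbf x\rangle+\|M\mathbf x\|^2-2\eta\langle\mathbf x,\mathbf G\rangle+\|\mathbf x^+-\mathbf x\|^2\\&\le-2\eta\mu\|\mathbf x\|^2+\eta^2|\bar g|^2+3\eta D.\end{aligned}$$

By (7)–(8), the function $V=U+4f(\bar x)+6\eta E$ satisfies $V^+-V\le-2\eta\mu\|\mathbf x\|^2-\eta D$. The identity $\psi=M\xi-M\mathbf y+\eta\mathbf G^\perp$ gives $\|\mathbf y\|\le\frac43\|\mathbf x\|+\sqrt D$. Thus $\|\mathbf x\|^2\le V\le7\|\mathbf x\|^2+10D$, and $V^+\le(1-\eta\mu/10)V$, as required.

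If instead $f$ is $\mu$-strongly convex, take $V=f(\bar x)+\eta E\ge\mu\|\mathbf x\|^2/2$. We have $2\mu f(\bar x)\le|\nabla f(\bar x)|^2\le2|\bar g|^2+2D$ and $\eta E\le4D/3$. So (7)–(8) give

$$V^+-V\le-\tfrac\eta5|\bar g|^2-\tfrac\eta2D\le-\tfrac{\eta\mu}5f(\bar x)-\tfrac{3\eta}{10}D\le-\tfrac{\eta\mu}5V.\qquad\blacksquare$$

**Remark 1.** For centralized gradient descent with $\eta=1/2$, inequalities (8)–(9) hold with $D=0$. Then $|x|^2+4f(x)$ contracts by the factor $1-1/(6\kappa)$. We claim no novelty for this observation. In the distributed case, (7) says that disagreement acts, in the mean square over time, as a relative gradient error of size $\delta\asymp(\eta\chi)^2$. The proof of (a) tolerates $\delta\asymp\kappa^{-1/2}$, which is the source of the exponent $5/4$.

## IV. A Matching Lower Bound

**Theorem 2.** *Consider any recursion (5) under Assumption 1. Let $u$ be an eigenvector of $L$ with eigenvalue $\lambda>0$ and spread $\theta$. Put $\sigma=\max\{a(\lambda),\sqrt{b(\lambda)}\}$. If $\kappa\ge2^{36}\theta^{-2}$, then for every $\eta>0$,*

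$$1-\varrho\le\frac{2^{13}\,\sigma}{\sqrt\theta\,\kappa^{5/4}}. \tag{10}$$

We have not optimized the constants.

The construction uses two auxiliary functions. We regard $\mathbb C^{2N+1}$ as a real Euclidean space with $\langle x,y\rangle=\operatorname{Re}\sum_nx_n\bar y_n$, where $-N\le n\le N$. In this section, a bar denotes complex conjugation and $\mathrm j$ is the imaginary unit. Products of vectors are taken entrywise.

**Lemma 2.** *Let $N\ge1$ be an integer and let $0<\omega\le1/4$. Define*

$$\tau=\frac\omega N,\quad\rho=e^{-\tau/2},\quad Z=\mathrm{Diag}(\rho e^{\mathrm j\tau n}),\quad p_n=\frac{\sin\tau n}{\sin\omega}.$$

*There are a unit vector $c$ with positive entries and real $C^1$ functions $\Phi(x)$, $\Psi(x,y)$ with the following properties.*

1. *$\sum_n|p_n|c_n^2\ge1/(4\sqrt N)$.*
2. *$\Phi(Zx)=\rho^2\Phi(x)$ and $\Psi(Zx,Zy)=\rho^2\Psi(x,y)$.*
3. *$\nabla\Phi$ is $14$-Lipschitz and $\nabla\Psi$ is $32$-Lipschitz.*
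4. *$\langle\nabla\Phi(x),x\rangle\ge0$ for all $x$, and $\nabla\Phi(c)=-\mathrm jpc$.*
5. *For all $y$, we have $\nabla_y\Psi(c,y)=0$ and $\nabla_x\Psi(c,y)=\dfrac{2\langle c,y\rangle}{1+|y|^2}(1+\mathrm jp)c$.*

*Proof.* The sequence $p_n$ is odd and increasing, with $p_N=1$ and $|p_n|\ge|n|/N$. Let $\pi$ be the positive probability vector determined by

$$(1-p_n)\pi_n=(1+p_{n+1})\pi_{n+1}=:J_n,\qquad-N\le n<N.$$

This is the stationary law of an Ehrenfest-type birth–death chain. It is even and is largest at $n=0$. With $J_{-N-1}=J_N=0$, we have for all $n$

$$J_{n-1}+J_n=2\pi_n,\qquad J_{n-1}-J_n=2p_n\pi_n. \tag{11}$$

Summing the second identity over $n\ge1$ gives $\sum_n|p_n|\pi_n=J_0=\pi_0$. Hence $\sum_n|n|\pi_n\le N\pi_0$. By Markov's inequality, at least half of the mass lies on $|n|\le2N\pi_0$. Thus $(4N\pi_0+1)\pi_0\ge1/2$, which forces $\pi_0\ge1/(4\sqrt N)$. Property 1 follows with $c_n=\sqrt{\pi_n}$.

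Define

$$Q(x)=\sum_{n=-N}^{N-1}\sqrt{(1-p_n)(1+p_{n+1})}\;x_{n+1}\bar x_n,\qquad T(x)=e^{2\mathrm j\ln|x|}Q(x),$$

$$\Phi(x)=|x|^2-\frac{\operatorname{Re}T(x)+\operatorname{Im}T(x)}2,\qquad\Psi(x,y)=\frac{\langle x,y\rangle}{|x|^2+|y|^2}\operatorname{Im}T(x).$$

We set $T$, $\Phi$ and $\Psi$ to zero when $x=0$. We have $Q(Zx)=\rho^2e^{\mathrm j\tau}Q(x)$ and $e^{2\mathrm j\ln\rho}=e^{-\mathrm j\tau}$. So $T(Zx)=\rho^2T(x)$, which gives Property 2.

The AM–GM inequality, applied to each term of $Q$, gives $|T(x)|=|Q(x)|\le|x|^2$. The derivative of $T(tx)$ at $t=1$ is $(2+2\mathrm j)T(x)$. Therefore

$$\langle\nabla\Phi(x),x\rangle=2\big(|x|^2-\operatorname{Re}T(x)\big)\ge0.$$

At $x=c$, the $n$th term of $Q$ equals $J_n$, so $T(c)=Q(c)=1$. By (11), $\nabla\operatorname{Re}Q(c)=2c$ and $\nabla\operatorname{Im}Q(c)=2\mathrm jpc$. Differentiating the phase factor as well gives

$$\nabla\operatorname{Re}T(c)=2c,\qquad\nabla\operatorname{Im}T(c)=2(1+\mathrm jp)c.$$

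Since $\operatorname{Im}T(c)=0$, Properties 4 and 5 follow.

For Property 3, let primes denote derivatives along a unit-speed line at a point with $x\ne0$. The bound $|Q(x)|\le|x|^2$ on the quadratic form implies $|Q'|\le2|x|$ and $|Q''|\le2$. The first two derivatives of $e^{2\mathrm j\ln|x|}$ are bounded by $2/|x|$ and $6/|x|^2$. Hence $|T'|\le4|x|$ and $|T''|\le16$. This gives $|\Phi''|\le2+8\sqrt2\le14$.

Let $R^2=|x|^2+|y|^2$. The ratio $\langle x,y\rangle/R^2$ and its first two derivatives are bounded by $1/2$, $2/R$ and $8/R^2$. Hence $|\Psi''|\le8+16+8=32$.

Both functions are $O(|x|^2)$ and their gradients are $O(|x|)$, so they are $C^1$ everywhere. The subspace $\{x=0\}$ has codimension at least two. The Lipschitz bounds therefore extend across it by continuity. $\blacksquare$

*Proof of Theorem 2.* We may assume that $\varrho<1$. Write $a=a(\lambda)$ and $b=b(\lambda)$, and set

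$$\varepsilon=64\,\theta^{-1/2}\kappa^{-1/4}.$$

The hypothesis on $\kappa$ gives $\varepsilon\le1/8$ and $\varepsilon\theta\ge64\mu$. If $\eta\le128\varepsilon\sigma$, then Lemma 1(1) already gives (10). Otherwise $32\mu a\le\eta\theta/2$, and Lemma 1(3) shows that

$$128\,\varepsilon\sigma<\eta\le24\sqrt b/\theta. \tag{12}$$

For this range, we construct admissible costs with a slow trajectory.

**Step 1: Parameters.** Apply Lemma 2 with $N=\lceil\kappa\rceil$ and $\omega=\varepsilon\sqrt b$. This is allowed because $b\le4$. Define

$$s_n=\rho e^{\mathrm j\tau n}-1,\qquad\Gamma_n=\frac1\eta\Big(s_n+a+\frac b{s_n}\Big),\qquad w_n=\frac{\varepsilon|s_n|}{\sqrt{b-|s_n|^2}}.$$

We have $\operatorname{Re}s_n<0$ and $\operatorname{Im}s_n=\rho p_n\sin\omega$. Also $|s_n|\le2\omega\le\sqrt b/4$ and $(1-\varepsilon^2)\rho\sin\omega\ge\omega/2$. Consequently,

$$\tfrac12\varepsilon^2|p_n|\le w_n\le2\varepsilon|s_n|/\sqrt b\le4\varepsilon^2. \tag{13}$$

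The choice of $w_n$ gives the identities

$$\eta w_n^2\operatorname{Im}\Gamma_n=-\varepsilon^2\operatorname{Im}s_n,\qquad\eta w_n^2\operatorname{Re}\Gamma_n=aw_n^2+\varepsilon^2\,\frac{b+|s_n|^2}{b-|s_n|^2}\operatorname{Re}s_n. \tag{14}$$

Let $W_1=\sum_nw_nc_n^2$ and $W_2=\sum_nw_n^2c_n^2$. By (13) and Property 1, we have $\varepsilon^2/(8\sqrt N)\le W_1\le4\varepsilon^2$ and $W_2\le1$. For $\nu>0$, put

$$t_i=\frac{2\nu u_i^2W_1}{1+u_i^2W_2}.$$

At $\nu=1/128$, the mean of the $t_i$ is at least $\theta\varepsilon^2/(1024\sqrt N)=4/\sqrt{\kappa N}\ge\mu$. We can therefore fix $\nu\in(0,1/128]$ such that

$$\frac1m\sum_it_i=\mu,\qquad0\le t_i\le\varepsilon^2/16. \tag{15}$$

**Step 2: The costs.** The decision variable is a pair $(x,y)$ of vectors in $\mathbb C^{2N+1}$, so $d=8\lceil\kappa\rceil+4$. Define

$$f_i(x,y)=\frac12\sum_nd_{in}|x_n|^2+\varphi_i\Phi(x)+\frac\mu2|y|^2+u_i\big(\langle\ell x,y\rangle-\nu\Psi(x,y)\big), \tag{16}$$

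where

$$\begin{aligned}\ell_n&=-(\Gamma_n+\mu)w_n,\\ \varphi_i&=(1-\varepsilon^2u_i^2)\,\frac{\rho\sin\omega}\eta-t_i,\\ d_{in}&=-\frac{\operatorname{Re}s_n}\eta+u_i^2w_n^2(\operatorname{Re}\Gamma_n+\mu)+t_i.\end{aligned}$$

In the second identity of (14), the coefficient of $\operatorname{Re}s_n$ lies in $[0,1]$. Since $\operatorname{Re}s_n<0$, it follows that

$$t_i\le d_{in}\le|s_n|/\eta+w_n^2(a/\eta+\mu)+t_i. \tag{17}$$

**Step 3: The aggregate RSI.** Since $\sum_iu_i=0$, the last term of (16) cancels in the average. By (15) and (17), the average of $d_{in}$ over $i$ is at least $\mu$ for each $n$. By (12) and (15),

$$\frac1m\sum_i\varphi_i\ge\frac\omega{2\eta}-\mu\ge\frac{\varepsilon\theta}{48}-\mu\ge0.$$

Property 4 now gives Assumption 3 with minimizer $(0,0)$.

**Step 4: Smoothness.** By (12), $\omega/\eta\le1/128$. From (13), (15) and (17), we get $0\le d_{in}\le1/4$ and $|\varphi_i|\le1/100$. Moreover,

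$$|\ell_n|\le\frac{w_n(|s_n|+a)+w_nb/|s_n|}\eta+\mu w_n\le\frac{3\varepsilon\sigma}\eta+4\varepsilon^2\le\frac14.$$

So the diagonal quadratic terms, the term with $\Phi$, the bilinear term and the term with $\Psi$ each have a $\frac14$-Lipschitz gradient. Assumption 2 holds with $L_f=1$.

**Step 5: The trajectory.** Evaluate the gradient of $f_i$ at $(c,u_iwc)$. By Properties 4 and 5,

$$(\nabla_xf_i)_n=\Big(d_{in}-\mathrm j\varphi_ip_n-u_i^2w_n^2(\overline{\Gamma_n}+\mu)-t_i(1+\mathrm jp_n)\Big)c_n=-\frac{s_n}\eta c_n, \tag{18}$$

$$(\nabla_yf_i)_n=u_i(\mu w_n+\ell_n)c_n=-u_i\Gamma_nw_nc_n. \tag{19}$$

In (18), the real parts agree by the definition of $d_{in}$. The imaginary parts agree by the definition of $\varphi_i$ and the first identity of (14).

By Property 2, $f_i(Zx,Zy)=\rho^2f_i(x,y)$. Since $Z/\rho$ is an isometry, this implies

$$\nabla f_i(Zx,Zy)=\big(Z\nabla_xf_i(x,y),\,Z\nabla_yf_i(x,y)\big). \tag{20}$$

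We claim that (5) is solved by the sequence in which agent $i$ has estimate and integral state

$$\big(Z^kc,\ u_iZ^kwc\big)\qquad\text{and}\qquad r_i(k)=\big(0,\ u_ibZ^k(Z-I)^{-1}wc\big).$$

The $r_i(k)$ sum to zero. The first components of the estimates are in consensus, so $A$ and $B$ annihilate them. Their update is then exactly (18), transported by (20).

On the second components, $A$ and $B$ act as multiplication by $a$ and $b$. The update of $r_i$ is immediate. By (19)–(20), the update of the estimates reduces to $s_n=-a-b/s_n+\eta\Gamma_n$, which is the definition of $\Gamma_n$. This proves the claim.

Along this solution, the distance to the minimizer is multiplied by exactly $\rho$ in every iteration. Therefore

$$1-\varrho\le1-\rho\le\frac\tau2\le\frac{\varepsilon\sigma}{2\kappa},$$

which implies (10). $\blacksquare$

**Corollary 1.** *Let $\theta$ be the spread of an eigenvector for $\underline\lambda$, and let $\kappa\ge2^{36}\theta^{-2}$. For PI consensus with $K=I$,*

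$$\frac1{64\,\chi\kappa^{5/4}}\le\sup_{\alpha,\beta,h>0}(1-\varrho)\le\frac{2^{15}}{\sqrt\theta\,\chi\kappa^{5/4}}. \tag{21}$$

*On rings and paths, the supremum is $\Theta(\chi^{-1}\kappa^{-5/4})$ for all $\kappa\ge1$, with absolute constants.*

*Proof.* The left inequality is Theorem 1(a). For the right one, we may assume that $\varrho<1$. Lemma 1(2) at $\overline\lambda$ gives $h\overline\lambda\le4$ and $h\beta\overline\lambda\le2$. Hence $\sigma\le4/\chi$ at $\underline\lambda$, and Theorem 2 applies.

On a ring, $\cos(2\pi i/m)$ is an eigenvector for $\underline\lambda$. On a path, $\cos(\pi(i-\frac12)/m)$ is one. Both have spread at least $1/2$. For the remaining range $\kappa<2^{38}$, Lemma 1(2) gives $1-\varrho\le2/\chi$, which suffices. $\blacksquare$

**Remark 2.** The same argument gives $\sigma\le4/\chi$ for DIGing and $\sigma\le4/\sqrt\chi$ for the PI algorithm and EXTRA. For large $\kappa$, their time constants on rings and paths are therefore $\Omega(\chi\kappa^{5/4})$ and $\Omega(\sqrt\chi\,\kappa^{5/4})$, respectively. For any recursion (5) with $\varrho<1$, Lemma 1(2) gives $\sigma\le4$. Thus the exponent $5/4$ persists if $A$ and $B$ are polynomials of any degree, such as Chebyshev polynomials.

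## V. Effect of Local Pre-conditioning

In [1], the choice

$$K_i=\big(\nabla^2f_i(x_i(0))+\gamma_0I\big)^{-1},\qquad\gamma_0>0, \tag{22}$$

is proposed and shown to be effective in experiments. For this rule, we define $\varrho$ over those costs and initial states for which the matrices (22) exist and are positive definite.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $\theta$ be as in Corollary 1, and let $\kappa\ge C\theta^{-2}$. For all $\alpha,\beta,h,\gamma_0>0$, algorithm (2)–(3) with pre-conditioner (22) satisfies*

$$1-\varrho\le\frac C{\sqrt\theta\,\chi\kappa^{5/4}}.$$

*Proof.* Take any costs with constants $(L_f,\mu)$ and any trajectory of the algorithm with $K=I$ and stepsize $h/\gamma_0$. We reproduce this trajectory with rule (22), changing the constants only by absolute factors.

Put $\eta=h\alpha/\gamma_0$ and choose $\mu'\in[\mu,2\mu]$ with $\eta\mu'\ne2$. Append a scalar coordinate $t$ to the decision variable, and add $\mu't^2/2$ to every cost. Start every agent at $t=1$, with integral state zero in that coordinate. Then $t(k)=(1-\eta\mu')^k$. So each initial point $x_i(0)$ is at distance at least $1$ from the minimizer, and at a positive distance from the set of all later iterates.

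Let $R_i$ be the difference between $f_i$ and its tangent plane at $x_i(0)$. Let $\phi$ be a smooth radial cutoff that equals $1$ near the origin and vanishes outside the unit ball. Its first two derivatives can be bounded independently of the dimension. For small $\zeta>0$, set

$$\tilde f_i(x)=f_i(x)-\phi\big((x-x_i(0))/\zeta\big)R_i(x).$$

On the support of the cutoff, $|R_i|=O(L_f\zeta^2)$ and $|\nabla R_i|=O(L_f\zeta)$. Hence $\nabla\tilde f_i$ is $O(L_f)$-Lipschitz. It differs from $\nabla f_i$ by $O(L_f\zeta)$, and only within distance $\zeta$ of $x_i(0)$. For small enough $\zeta$, the aggregate RSI therefore holds with constant $\mu/2$, and the gradients along the trajectory are unchanged.

Each $\tilde f_i$ is affine near $x_i(0)$. So (22) gives $K_i=I/\gamma_0$, and the pre-conditioned algorithm follows the given trajectory. The claim now follows from (21), applied with $\kappa$ divided by an absolute constant. $\blacksquare$

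## VI. Conclusion

For smooth local costs whose average satisfies the RSI, the best worst-case time constant of PI consensus with constant parameters has order $\kappa^{5/4}$ on every fixed connected graph. On rings and paths it has order $\chi\kappa^{5/4}$. The linear convergence result of [1] can thus be sharpened to this order and no further, and the pre-conditioner proposed there does not improve the order. Under the cumulative RSI, order $\chi\kappa$ is attainable.

The lower bound concerns the family (5) and rule (22), in a dimension that grows with $\kappa$. It does not cover arbitrary pre-conditioners, time-varying parameters, additional states, or methods that mix the current gradient before applying it. The optimal exponent in a fixed dimension also remains open.
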